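# How Many Regressions Does Localization Need? The Cost of Efficient Inference with Estimand-Dependent Nuisances

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized debiased machine learning (LDML) estimates a $d$-dimensional parameter whose nuisance depends on the parameter by fitting $d$ scalar regressions at an initial guess. With its inverse-weighted initial guess, it needs the propensity score at rate $o(N^{-1/4})$, however accurate those regressions are. We ask how many regressions are needed to relax this to $o(N^{-1/(2p)})$, when the responses may be arbitrary, adaptively chosen functions of the outcome. For nondegenerate estimating equations, such as instrumental-variable quantile regression, any polynomial improvement takes at least $2d-\lfloor(\sqrt{8d+9}-3)/2\rfloor$ regressions, and this many suffice for $o(N^{-1/5})$. For $d\ge2$ the number is of order $dp$ when $p\le d$ and $d^2\log p/\log d$ when $p\ge d$. For large $d$ it forms a staircase: it is $(\lfloor\beta\rfloor/2+o(1))d^2$ at $p=d^\beta$, for every non-integer $\beta>1$. The upper bounds are attained by efficient estimators, and the lower bounds hold even if every regression is fitted without error.

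## 1 Introduction

We study a parameter $\theta^*\in\mathbb R^d$ defined by $d$ estimating equations,
$$\Psi(\theta^*)=0,\qquad \Psi(\theta)=\mathbb P\,U(Y;\theta).\tag{1}$$
The outcome $Y$, possibly a vector, is seen only when $T=1$, and $Y\perp T\mid X$. The data are $N$ independent copies of $Z=(X,T,TY)$. The efficient influence function is $-J^{*-1}\psi^*$, where $J^*=\Psi'(\theta^*)$ and
$$\psi^*(Z)=\frac{T}{\pi^*(X)}\big(U(Y;\theta^*)-\mu^*(X;\theta^*)\big)+\mu^*(X;\theta^*).$$
Here $\pi^*(X)=\mathbb P(T=1\mid X)$ and $\mu^*(X;\theta)=\mathbb E[U(Y;\theta)\mid X,T=1]$.

The nuisance $\mu^*$ depends on the estimand, so learning all of it means solving a continuum of regression problems. Kallus, Mao and Uehara (2024) avoid this with LDML, which fits the $d$ components of $\mu^*$ only at an inverse propensity weighted (IPW) initial estimate.

This saving has a statistical price. Let $\rho_\pi$ and $\rho_\mu$ be the errors of the propensity and outcome fits. The initial estimate has error of order $\rho_\pi$, so the remainder is $\rho_\pi\rho_\mu+\rho_\pi^2$. As those authors point out, efficiency then requires $\rho_\pi=o(N^{-1/4})$ in addition to the usual product condition.

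We determine what it costs to weaken this requirement. Let $n^*(p)$ be the least number of scalar black-box regressions that permits root-$N$ estimation whenever the product condition holds and $\rho_\pi=o(N^{-1/(2p)})$. Let
$$k_d=\max\{k\in\mathbb Z_{\ge0}:k(k+3)/2\le d\}=\big\lfloor(\sqrt{8d+9}-3)/2\big\rfloor .$$
Under a nondegeneracy condition on $U$ we prove the following. The first two rows are exact for every $d$, and the others are asymptotic as $d\to\infty$.

| Range of $p$ | $n^*(p)$ |
|---|---|
| $1<p\le2$ | $d$ |
| $2<p\le5/2$ | $2d-k_d$ |
| $p=o(d)$ | $\sim d(\lceil p\rceil-1)$ |
| $p=d^\beta$, non-integer $\beta>1$ | $\sim\lfloor\beta\rfloor\,d^2/2$ |
| $\log p/\log d\to\infty$ | $\sim d^2\log p/(2\log d)$ |

So LDML is optimal for its budget, and no method improves its exponent until the budget is nearly doubled. Repeating LDML is asymptotically optimal while $p=o(d)$, but its cost grows linearly in $p$, whereas the optimal cost grows logarithmically. Section 5 compares these results with earlier work.

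### 1.1 Motivating Example: Quantile Regression with Missing Data

Let $Y=(Y_0,V,W)$ consist of a response, $d$ regressors and $d$ instruments, all recorded only when $T=1$. Instrumental-variable quantile regression (Chernozhukov and Hansen, 2005) uses
$$U(Y;\theta)=W\big(\mathbb I[Y_0\le V^\top\theta]-\gamma\big).\tag{2}$$
Ordinary quantile regression is the case $W=V$.

Take the instrumental-variable model with $d=10$. LDML fits 10 regressions and needs $\rho_\pi=o(N^{-1/4})$. No method that fits 16 can tolerate a polynomially slower rate. With 17, the rate $o(N^{-1/5})$ is enough.

**Notation.** $\mathbb Pf$ is the expectation over a new observation with all fitted objects held fixed, and $\mathbb P_{\mathcal D}f$ is the average over a fold $\mathcal D$. We write $\|\cdot\|$ for Euclidean norms and $\|\cdot\|_2$ for the $L_2(\mathbb P)$ norm. A subscript $i$ on $U$, $\Psi$ or $J^*$ denotes the $i$th row. We write $x\gtrsim y$ for $y=O(x)$. The limit $N\to\infty$ is always taken with $d$ and the number of regressions fixed.

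## 2 Method

We are given a propensity estimate $\hat\pi$ and a regression method, both independent of the sample. On receiving a measurable response $g(Y)\in[-1,1]$, the method returns an estimate $\hat\mu_g$ of $\mu_g^*(X)=\mathbb E[g(Y)\mid X,T=1]$. Their accuracies are
$$\|\hat\pi-\pi^*\|_2\le\rho_\pi,\qquad\|\hat\mu_g-\mu_g^*\|_2\le\rho_\mu .$$
Each call counts as one regression. Other bounded responses are handled by rescaling.

### 2.1 Motivation

Define the IPW mean of $g$ and its bias by
$$G[g]=\mathbb P[Tg(Y)/\hat\pi(X)],\qquad B[g]=G[g]-\mathbb Pg=\mathbb P[(\pi^*/\hat\pi-1)\mu_g^*].$$
Write $G_i(\theta)$ and $B_i(\theta)$ when $g=U_i(\cdot\,;\theta)$, so that $\Psi=G-B$. We can estimate $G$ without any regression. The function $B$ and its derivatives are $O(\rho_\pi)$, and each regression provides one linear measurement of it. Measuring all $d$ components at the current guess therefore multiplies the error of the guess by $O(\rho_\pi)$. There are two ways to do better than repeating this step.

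The first is to *superpose* responses. Suppose that $d=2$ and $J^*=I$.

1. Measure $B_1+\rho_\pi^{1/2}\partial_2B_2$ at the initial guess. This locates the first coordinate to within $\rho_\pi^{3/2}$.
2. Measure $B_2$ at the updated guess, and update the second coordinate.
3. Measure $B_1$ at the new guess.

Subtracting the third measurement from the first reveals $\partial_2B_2$ to within $\rho_\pi^{3/2}$. This lets us carry the second measurement over to the new guess. Three regressions thus give error $\rho_\pi^{5/2}$.

The second is to spend regressions on the Jacobian, which makes later steps contract faster. If the equations are solved one at a time, only a triangular half of the Jacobian is needed. This device is due to Brown (1969) and Brent (1973).

### 2.2 Two Meta-Algorithms

Let the parameter space $\Theta$ be the closed unit ball.

**Definition 1 (Pilot estimates and sweeps).** Fix $p\ge2$ and put $h_0=N^{-1/(2p)}$.

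1. Split the sample into a main fold $\mathcal D$ and a fixed number of pilot folds, all of size proportional to $N$. Let $\hat G[g]$ and $\hat B[g]$ be the averages of $Tg(Y)/\hat\pi(X)$ and $(T/\hat\pi(X)-1)\hat\mu_g(X)$ over a pilot fold not used before. Only $\hat B[g]$ costs a regression. A bar in place of the hat denotes the average over $\mathcal D$, with the same fitted regression.
2. Using one pilot fold, let $\theta_0$ minimize $\|\hat G(\theta)\|$ over an $N^{-1/2}$-net of $\Theta$ of size $O(N^{d/2})$.
3. Let $\hat J$ have columns $\{\hat G(\theta_0+h_0\mathbf e_j)-\hat G(\theta_0)\}/h_0$, where $\mathbf e_j$ is the $j$th coordinate vector. Let the *directions* $v_1,\dots,v_d$ be the columns of $\hat J^{-1}$.
4. A *sweep* from $\theta^{(1)}$ with steps $s_1,\dots,s_d$ sets $\theta^{(i+1)}=\theta^{(i)}-s_iv_i$ for $i=1,\dots,d$.

**Definition 2 (Superposed LDML).** Take $p=5/2$, $\kappa=N^{-1/10}$ and $k=k_d$. Assign to each pair $d-k<i\le j\le d$ its own index $l(i,j)\le d-k$. This is possible because $k(k+1)/2\le d-k$.

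1. For $l\le d-k$ let $g_l=U_l(\cdot\,;\theta_0)$. If $l=l(i,j)$, add to it $U_i(\cdot\,;\theta_0+\kappa v_j)-U_i(\cdot\,;\theta_0)$. Compute $\hat B[g_l]$.
2. Sweep from $\theta_0$, with $s_l=\hat G_l(\theta^{(l)})-\hat B[g_l]$ for $l\le d-k$ and $s_i=\hat G_i(\theta^{(i)})-\hat B_i(\theta^{(i)})$ for $i>d-k$. Call the end point $\theta_1$.
3. Compute $\hat B_l(\theta_1)$ for $l\le d-k$. For $l=l(i,j)$ put $\hat D_{ij}=\{\hat B[g_l]-\hat B_l(\theta_1)\}/\kappa$.
4. Return $\hat\theta=\theta_1-\hat J^{-1}\bar s$, where
$$\bar s_i=\begin{cases}\bar G_i(\theta_1)-\bar B_i(\theta_1),& i\le d-k,\\ \bar G_i(\theta_1)-\bar B_i(\theta^{(i)})+\sum_{j\ge i}s_j\hat D_{ij},& i>d-k.\end{cases}$$

**Definition 3 (Cyclic LDML).** Fix integers $m\ge1$ and $r\ge0$. Take $p=(m+1)^{r+1}$ and $h_l=h_0^{(m+1)^l}$. Starting at $\theta_0$, run the following cycle for $l=0,\dots,r$.

1. If $l\ge1$, refresh the directions at the current point $\theta$. Reset them to the columns of $\hat J^{-1}$, and then for $i=1,\dots,d$:
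   - for each $j\ge i$, compute $\hat D_{ij}=(\hat G[g]-\hat B[g])/h_l$ with $g=U_i(\cdot\,;\theta+h_lv_j)-U_i(\cdot\,;\theta)$;
   - replace $v_i$ by $v_i/\hat D_{ii}$, and then $v_j$ by $v_j-\hat D_{ij}v_i$ for $j>i$.
2. Perform $m$ sweeps with $s_i=\hat G_i(\theta^{(i)})-\hat B_i(\theta^{(i)})$.

Let the last sweep have points $\theta^{(i)}$, steps $s$ and end point $\tilde\theta$. Return $\hat\theta=\tilde\theta-\hat J^{-1}(\bar s-s)$, where $\bar s_i=\bar G_i(\theta^{(i)})-\bar B_i(\theta^{(i)})$.

If a step of either algorithm is undefined or leaves $\Theta$, we return $0$.

## 3 Theoretical Analysis

Throughout, $|U_i|\le1$. An *instance* is a distribution, a propensity estimate and a regression method that satisfy the next assumption with a fixed constant $C_0$.

**Assumption 1 (Regularity).**

i. $\pi^*$ and $\hat\pi$ take values in $[1/C_0,1]$.

ii. $\|\theta^*\|\le1/2$, and $\|\Psi(\theta)\|\ge\|\theta-\theta^*\|/C_0$ on $\Theta$.

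iii. $\mu^*(x;\cdot)$ is twice continuously differentiable, with first and second derivatives bounded by $C_0$.

iv. $\mathbb P\|U(Y;\theta)-U(Y;\theta')\|^2\le C_0\|\theta-\theta'\|$.

These conditions allow $U$ to be discontinuous. They place no restriction on how the nuisances vary with $X$.

**Assumption 2 (Nuisance rates of order $p$).** $\rho_\pi=o(N^{-1/(2p)})$, $\rho_\mu=o(1)$ and $\rho_\pi\rho_\mu=o(N^{-1/2})$.

**Theorem 1 (Asymptotic behavior).** *Superposed LDML uses $2d-k_d$ regressions. Cyclic LDML uses $r\,d(d+1)/2+(r+1)md$. Along any sequence of instances satisfying Assumption 2, with $p=5/2$ and $p=(m+1)^{r+1}$ respectively,*
$$\hat\theta-\theta^*=-J^{*-1}\mathbb P_{\mathcal D}\psi^*+o_{\mathbb P}(N^{-1/2}).\tag{3}$$

**Remark 1 (Cross-fitting).** Averaging the estimates over main folds that partition the sample replaces $\mathbb P_{\mathcal D}$ by the full-sample average, which gives efficiency. As for LDML, the regression count is per main fold. If the learners must be trained on the sample, give each fit its own training fold. Each response is then independent of its training data, and the proof only needs the accuracy bounds to hold with probability tending to one at the responses used.

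## 4 Regression Complexity

We now show that these counts cannot be substantially reduced.

**Definition 4 (Regression complexity).** An *$n$-regression procedure* sees the sample and $\hat\pi$. It submits $n$ responses $g(Y)$ in turn, receives each fitted function $\hat\mu_g$ in full, and returns $\hat\theta$. Each choice may be randomized and may depend on everything seen so far. For $p>1$, let $n^*(p)$ be the least $n$ for which some procedure has $\hat\theta-\theta^*=O_{\mathbb P}(N^{-1/2})$ along every sequence of instances satisfying Assumption 2.

A lower bound needs a condition on $U$: for $U$ proportional to $Y-\theta$, $d$ regressions suffice for every $p$. Let $\mathcal P_R$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree less than $R$. We call this the *general case*. To cover M-estimation we also treat the *gradient case*, in which $\mathcal P_R$ contains only the maps that are gradients.

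**Assumption 3 (Richness).** There are a law $P_0$ for $Y$ and a constant $C$ such that:

i. $\Psi_0(\theta)=P_0U(Y;\theta)$ is $C^\infty$ on $\Theta$ and $\Psi_0(0)=0$. Moreover, $\|\theta-\theta'\|\le C\|\Psi_0(\theta)-\Psi_0(\theta')\|$ and $P_0\|U(Y;\theta)-U(Y;\theta')\|^2\le C\|\theta-\theta'\|$.

ii. For every $R$ and $f\in\mathcal P_R$ there is a bounded $\phi$ with $P_0\phi=0$ such that $\theta\mapsto P_0[U(Y;\theta)\phi(Y)]$ is $C^\infty$ on $\Theta$ and equals $f(\theta)+O(\|\theta\|^R)$. In the gradient case this map is a gradient.

Condition ii says that tilting the outcome distribution can move the Taylor coefficients of (1) freely. For $1\le w\le d$ define
$$\Delta=\Delta(w)=\begin{cases}\binom{d-w+2}{2}&\text{in the general case},\\[2pt] \lfloor(d-w+2)^2/4\rfloor&\text{in the gradient case}.\end{cases}$$

**Theorem 2 (Lower bound).** *Let Assumption 3 hold and let $C_0$ be large enough, depending only on $U$ and $P_0$. Fix $w$, and suppose that $n$ and $P$ satisfy one of the following.*

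*(a) $n<d+\min\{\Delta,qw\}$ and $P=q+1$, for an integer $q\ge0$.*

*(b) $\Delta\ge2$, $n\le Eb$ and $P=\Gamma^E$, for integers $E\ge1$ and $L\ge2$, where*
$$b=\lceil(1-1/L)(\Delta-1)\rceil,\qquad\Gamma=15L\lceil\Delta/w\rceil .$$

*Then there is $c>0$ with the following property. For every $N$, every $\rho_\pi\in(0,c)$ and every $n$-regression procedure, some instance with accuracies $\rho_\pi$ and $\rho_\mu=0$ has*
$$\Pr\big(\|\hat\theta-\theta^*\|\ge c\rho_\pi^P\big)\ge1/2 .$$
*In particular, $n^*(p)>n$ for all $p>P$.*

The proof first reduces the problem to solving equations from $n$ linear measurements. It then shows that fast progress forces the measurements to contain a triangular block of the Jacobian, and that almost all of this information must be bought again at each finer scale. Together the two theorems give our main result.

**Theorem 3 (Regression complexity).** *Under the conditions of Theorem 2 on $U$ and $C_0$, the following hold in the general case.*

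*i. $n^*(p)=d$ for $1<p\le2$, and $n^*(p)=2d-k_d$ for $2<p\le5/2$.*

*ii. For $d\ge2$, up to absolute constants, $n^*(p)\asymp dp$ if $p\le d$ and $n^*(p)\asymp d^2\log p/\log d$ if $p\ge d$.*

*iii. If $d\to\infty$ and $p=o(d)$, then $n^*(p)\sim d(\lceil p\rceil-1)$.*

*iv. Let $d\to\infty$ and $\log p/\log d\to\beta$. If $\beta>1$ is finite and not an integer, then $n^*(p)\sim\lfloor\beta\rfloor d^2/2$. If $\beta=\infty$, then $n^*(p)\sim d^2\log p/(2\log d)$.*

*In the gradient case, ii, iii and the first claim of i hold as stated, and iv holds up to a factor $2+o(1)$.*

**Remark 2 (Scope).** The lower bounds concern responses that are functions of the outcome alone, as in LDML. They do not cover methods that alter the covariates given to the learner, use responses that depend on $X$, or assume structure in $X$.

### 4.1 Quantile Regression

**Proposition 1.** *Let $V$ and $W$ range over the unit ball and let $\gamma\in(0,1)$. The estimating function (2) satisfies Assumption 3 in the general case. With $W=V$, it satisfies Assumption 3 in the gradient case.*

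## 5 Related Literature

**Estimand-dependent nuisances.** Fitting a nuisance at a preliminary estimate goes back to Robins, Rotnitzky and Zhao (1994). Kallus et al. (2024) developed the idea for black-box learners within the framework of Chernozhukov et al. (2018). The rate condition on the initial estimate persists in recent extensions, such as Feng, Zhu and Chen (2026). Belloni et al. (2017) instead fit the nuisance over a whole range of parameter values. Zhang, Liu and Zhang (2026) remove the condition for quantile effects using higher-order influence functions and Hölder smoothness in the covariates. We assume no such smoothness and count the fits that are needed.

**Structure-agnostic lower bounds.** Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025) prove that first-order debiasing is optimal when the nuisance estimates are supplied in advance. We adopt their black-box viewpoint but let the procedure choose what to regress. Our hard instances draw the nuisances independently on many small cells, as in Robins and Ritov (1997). The additional difficulty here is that the procedure sees entire, exact regression functions.

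**Complexity of solving equations.** The numerical scheme in Definition 3 is a variant of those of Brown (1969) and Brent (1973). We claim only its statistical analysis and its optimality. Rabin (1972) showed that solving a linear system exactly from scalar products with its rows takes about $d^2/2$ products. Lemma 3 below is an approximate version of that triangular count for nonlinear systems and arbitrary linear measurements. For a single equation, optimal convergence orders were studied by Brent, Winograd and Wolfe (1973), and average-case complexity by Novak, Ritter and Woźniakowski (1995). We are not aware of an earlier lower bound for systems that matches Brent's scheme to leading order in $d$, or of an earlier form of Definition 2.

## 6 Conclusion

The $N^{-1/4}$ condition in LDML is forced by its budget of $d$ regressions. Relaxing it takes exactly $2d-k_d$ regressions. For very slow propensity estimates, each further factor of $d$ in the exponent costs about $d^2/2$ more.

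We have not determined the leading constant in every regime where $\log p/\log d$ tends to an integer, and a factor of two remains in the gradient case. Our estimators use many folds to keep the proofs short, and we have not studied their finite-sample behavior.

## Appendix A: Proofs

### A.1 Proofs for Section 3

Put $\delta_N=\rho_\pi+N^{-1/3}$. Since $p\ge2$, we have $h_0\ge N^{-1/4}$ and $\delta_N=o(h_0)$.

**Lemma 1.** *Under Assumptions 1 and 2:*

*i. $B(\theta)$ and its first two derivatives are $O(\rho_\pi)$ on $\Theta$.*

*ii. Each pilot average has $\hat G[g]-G[g]=O_{\mathbb P}(N^{-1/2})$ and $\hat B[g]-B[g]=O_{\mathbb P}(N^{-1/2})$.*

*iii. $\theta_0-\theta^*=O_{\mathbb P}(\delta_N)$ and $\hat J-J^*=O_{\mathbb P}(h_0)$.*

*iv. If $\theta'$ and $\theta''$ are consistent for $\theta^*$ and do not depend on $\mathcal D$, then*
$$\bar G_i(\theta')-\bar B_i(\theta'')=G_i(\theta')-B_i(\theta'')+\mathbb P_{\mathcal D}\psi_i^*+o_{\mathbb P}(N^{-1/2}).$$

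*Proof.* We have $\|\pi^*/\hat\pi-1\|_2\le C_0\rho_\pi$, which gives i. It also shows that the conditional mean of $\hat B[g]$ is $B[g]+O(\rho_\pi\rho_\mu)$. Chebyshev's inequality then gives ii.

By Hoeffding's inequality and i, $\|\hat G-\Psi\|=O_{\mathbb P}(\rho_\pi+\sqrt{\log N/N})$ uniformly on the net. Assumption 1.ii now bounds $\theta_0-\theta^*$. It also gives $\|J^{*-1}\|\le C_0$. The error of $\hat J$ is $O_{\mathbb P}(h_0+\delta_N+N^{-1/2}/h_0)=O_{\mathbb P}(h_0)$.

In iv, the summand has conditional mean $G_i(\theta')-B_i(\theta'')+O(\rho_\pi\rho_\mu)$, and its $L_2$ distance from $\psi_i^*$ is $o_{\mathbb P}(1)$. Apply Chebyshev's inequality to the difference. ∎

**Lemma 2 (One sweep).** *Let $e=O(h)$ and $h\to0$. Suppose that $v_j=O_{\mathbb P}(1)$ and*
$$J_i^*v_j=\mathbb I[i=j]+O_{\mathbb P}(h)\qquad\text{for }j\ge i.\tag{4}$$
*Suppose also that $\theta^{(1)}-\theta^*$ and all $\varepsilon_i=s_i-\Psi_i(\theta^{(i)})$ are $O_{\mathbb P}(e)$. Then all $s_i$ and $\theta^{(i)}-\theta^*$ are $O_{\mathbb P}(e)$, and $\Psi(\theta^{(d+1)})=-\varepsilon+O_{\mathbb P}(he)$.*

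*Proof.* The first claim follows by induction on $i$. Since $\theta^{(d+1)}=\theta^{(i)}-\sum_{j\ge i}s_jv_j$ and $\Psi'$ is Lipschitz,
$$\Psi_i(\theta^{(d+1)})=\Psi_i(\theta^{(i)})-\sum_{j\ge i}s_jJ_i^*v_j+O_{\mathbb P}(e^2)=-\varepsilon_i+O_{\mathbb P}(he).\qquad∎$$

*Proof of Theorem 1.* The counts follow from the definitions.

**Step I: Superposed LDML.** Here $h_0=\kappa^2$, $\delta_N=o(\kappa^2)$ and $\kappa^5=N^{-1/2}$. By Lemma 1, Lemma 2 applies with $h=h_0$ and $e=\delta_N$. The points of the sweep are therefore within $O_{\mathbb P}(\delta_N)$ of $\theta_0$. Lemma 1.i then gives
$$\varepsilon_i=O_{\mathbb P}\big(\rho_\pi(\kappa+\delta_N)+N^{-1/2}\big)=O_{\mathbb P}(\kappa\delta_N),$$
so $\theta_1-\theta^*=O_{\mathbb P}(\kappa\delta_N)$.

For $l=l(i,j)$, Taylor expansion gives
$$\hat B[g_l]=B_l(\theta_0)+\kappa B_i'(\theta_0)v_j+O_{\mathbb P}(\kappa^4),\qquad\hat B_l(\theta_1)=B_l(\theta_0)+O_{\mathbb P}(\kappa^4).$$
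Hence $\hat D_{ij}=B_i'(\theta_0)v_j+O_{\mathbb P}(\kappa^3)$. For $i>d-k$ it follows that
$$B_i(\theta_1)=B_i(\theta^{(i)})-\sum_{j\ge i}s_j\hat D_{ij}+O_{\mathbb P}(\kappa^3\delta_N),$$
and $\kappa^3\delta_N=o(N^{-1/2})$. By Lemma 1.iv, $\bar s=\Psi(\theta_1)+\mathbb P_{\mathcal D}\psi^*+o_{\mathbb P}(N^{-1/2})$. Finally,
$$\theta_1-\theta^*-\hat J^{-1}\Psi(\theta_1)=O_{\mathbb P}(h_0\kappa\delta_N)=o_{\mathbb P}(N^{-1/2}),$$
which proves (3).

**Step II: Cyclic LDML.** Put $\omega=\delta_N/h_0=o(1)$. Note that $h_l\ge N^{-1/4}$ for $l\le r$, and $h_r^{m+1}=N^{-1/2}$. We show by induction that cycle $l$ starts with error $O_{\mathbb P}(\omega h_l+N^{-1/2})$ and that its directions satisfy (4) with $h=h_l$. Both hold for $l=0$ by Lemma 1.

In a refresh, $\hat D_{ij}=J_i^*v_j+O_{\mathbb P}(h_l+N^{-1/2}/h_l)=J_i^*v_j+O_{\mathbb P}(h_l)$. Initially $J^*(v_1,\dots,v_d)=I+o_{\mathbb P}(1)$. Each elimination step preserves this, so all pivots tend to one. Step $i$ establishes (4) for row $i$. It preserves (4) for the earlier rows, because it only recombines $v_i,\dots,v_d$ with bounded coefficients.

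In the sweeps, $\varepsilon_i=O_{\mathbb P}(N^{-1/2})$. By Lemma 2, the error after $t$ sweeps of cycle $l$ is $O_{\mathbb P}(\omega h_l^{t+1}+N^{-1/2})$. Taking $t=m$ completes the induction.

For the last sweep, Lemma 2 gives $\Psi_i(\tilde\theta)=\Psi_i(\theta^{(i)})-s_i+o_{\mathbb P}(N^{-1/2})$. Subtracting $\bar s_i-s_i$ and using Lemma 1.iv,
$$\Psi(\tilde\theta)-(\bar s-s)=-\mathbb P_{\mathcal D}\psi^*+o_{\mathbb P}(N^{-1/2}).$$
Since $\tilde\theta-\theta^*=O_{\mathbb P}(N^{-1/2})$ and $\hat J$ is consistent, (3) follows. ∎

### A.2 Proof of Theorem 2: Reduction to Linear Measurements

Give $\mathcal P_R$ the Euclidean norm on coefficients. For a smooth map $f$, let $\mathcal T_x^Rf$ be the Taylor polynomial of $f(x+\cdot)$ of degree less than $R$. Thus $\mathcal T^1_xf=f(x)$, and $\mathcal T^2_xf$ is the pair $(f(x),f'(x))$.

Fix a large $R_0$ with $D=\dim\mathcal P_{R_0}>n$. By Assumption 3, choose $\phi_1,\dots,\phi_D$ so that the maps $f_k(\theta)=P_0[U(Y;\theta)\phi_k(Y)]$ have orthonormal Taylor polynomials $\mathcal T_0^{R_0}f_k$. For $\zeta\in\mathbb R^D$ put $\phi_\zeta=\sum_k\zeta_k\phi_k$ and $f_\zeta=\sum_k\zeta_kf_k$. The matrix $J_0=\Psi_0'(0)$ is invertible. For small $\zeta$, the map $\Psi_0-f_\zeta$ has a unique zero $\vartheta(\zeta)$ in $\Theta$. By the implicit function theorem, $\vartheta$ is $C^\infty$ with $\vartheta(0)=0$.

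Consider the following *linear game at scale $\lambda$*. A vector $\xi$ is drawn uniformly from the unit ball of $\mathbb R^D$. A player adaptively chooses $\ell_1,\dots,\ell_n\in\mathbb R^D$, observes each $\langle\ell_j,\xi\rangle$, and returns an estimate $\hat\theta$ of $\theta(\xi)=\vartheta(\lambda\xi)$.

**Proposition 2.** *Under (a) or (b), and for $R_0$ large enough, there is $c>0$ such that for all $\lambda\in(0,c)$ every randomized player has $\|\hat\theta-\theta(\xi)\|\ge c\lambda^P$ with probability at least $0.9$.*

We prove this in Section A.3. Here we deduce Theorem 2 from it.

**Step I: The instances.** Let $\Lambda$ be uniform on the ball of radius 2 in $\mathbb R^D$, and let $\Lambda_\xi$ be uniform on the unit ball centered at $\xi$. Then $d\Lambda_\xi/d\Lambda\le2^D$. Put $\rho=2^{-D-2}\rho_\pi$.

Let $X$ be uniform on a large finite set of cells. Give the cells independent types $\zeta$ drawn from $(1-\rho)\Lambda+\rho\Lambda_\xi$. On a cell of type $\zeta$, let
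$$Y\sim(1-\eta\phi_\zeta)P_0,\qquad\pi^*=\frac1{2\{1-\rho+\rho\,(d\Lambda_\xi/d\Lambda)(\zeta)\}} .$$
Choose the constant $\eta>0$ so small that, for all $\|\zeta\|\le2$, we have $|\eta\phi_\zeta|\le1$ and $\|\vartheta(\eta\zeta)\|\le1/2$, and the first two derivatives of $\eta f_\zeta$ have norm at most $\min\{1,1/(2C)\}$.

Take $\hat\pi=1/2$ and $\hat\mu_g=\mu_g^*$. Then $|\hat\pi-\pi^*|\le\rho_\pi/6$, and Assumption 1 holds with $C_0$ depending only on $U$ and $P_0$. If $\bar\zeta$ is the average type, then $\theta^*=\vartheta(\eta\bar\zeta)$. As the number of cells grows, $\bar\zeta\to\rho\xi$ in probability. Hence $\theta^*\to\theta(\xi)$ with $\lambda=\eta\rho$.

**Step II: Simulation.** As the number of cells grows with $N$ fixed, the observations fall in distinct cells with probability tending to one. Condition on this event. For a sampled cell,
$$\Pr(T=1,d\zeta)=\tfrac12\Lambda(d\zeta),\qquad\Pr(T=0,d\zeta)=(\tfrac12-\rho)\Lambda(d\zeta)+\rho\Lambda_\xi(d\zeta).$$
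The data and the types can therefore be generated as follows.

1. Choose the sampled cells and give them fair coins $T$.
2. Give each cell an indicator $H$. It equals 1 with probability $0$ for a sampled cell with $T=1$, probability $2\rho$ for one with $T=0$, and probability $\rho$ for an unsampled cell.
3. Draw $\zeta^0$ from $\Lambda$ if $H=0$, and uniformly from the unit ball if $H=1$. The type is $\zeta=\zeta^0+H\xi$.
4. Draw each observed outcome from $(1-\eta\phi_{\zeta^0})P_0$.

A player can generate the data and all the $H$ and $\zeta^0$ without knowing $\xi$. On each cell, the exact regression of a response $g$ equals
$$P_0g-\eta\langle\ell,\zeta^0\rangle-\eta H\langle\ell,\xi\rangle,\qquad\ell=(P_0[g\phi_k])_{k\le D}.$$
So the single number $\langle\ell,\xi\rangle$ determines the entire fitted function. Every $n$-regression procedure thus yields a player.

With enough cells, Proposition 2 gives $\|\hat\theta-\theta^*\|\ge c\lambda^P/2$ with probability above $1/2$, averaged over the instances. The same holds for at least one instance. For the last claim of the theorem, take $\rho_\pi=N^{-\alpha}$ with $1/(2p)<\alpha<1/(2P)$. ∎

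### A.3 Proof of Proposition 2

By conditioning on the player's randomness, we may assume that the player is deterministic. No constant below depends on the player or on $\lambda$.

Let $\mathcal K_j=\{\ell_1,\dots,\ell_j\}^\perp$, with orthogonal projection $\Pi_j$, and put $\mathcal K_j=\mathcal K_n$ for $j>n$. Given the first $j$ answers, $\xi$ is uniform on the slice $\mathcal S_j$ of the unit ball cut out by $\xi+\mathcal K_j$. These answers also determine $\mathcal K_{j+1}$. For $R\le R_0$ define
$$A_{j,R}(x):\mathbb R^D\to\mathcal P_R,\qquad z\mapsto\mathcal T_x^Rf_{\Pi_jz}.$$
Write $\mathsf s_1\ge\mathsf s_2\ge\cdots$ for its $\dim\mathcal P_R$ singular values. Abbreviate $\theta=\theta(\xi)$ and $\sigma_i^j=\mathsf s_i(A_{j,1}(\theta))$. Fix an integer $M$ larger than every exponent of $\lambda$ used in Steps II–VI.

**Step I: A stability event.** We claim that, for some constants $c_1,C_1>0$, the following hold with probability at least $0.9$. First, $\|\xi\|\le1-c_1$. Second, for all $j<n$, all $R\le R_0$, all $i$, and all $z\in\mathcal K_j$ with $\|z\|\le c_1$,
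$$\mathsf s_i\big(A_{j+1,R}(\theta(\xi+z))\big)\le C_1\big\{\mathsf s_i(A_{j+1,R}(\theta))+\lambda^M\big\}.\tag{5}$$
Third,
$$\sup_{\xi'\in\mathcal S_n}\|\hat\theta-\theta(\xi')\|\le C_1\{\|\hat\theta-\theta\|+\lambda^M\}.\tag{6}$$

We use the inequality of Brudnyi and Ganzburg (1973). If $Q$ is a polynomial of degree $k$, $\mathcal S$ is a convex body of dimension at most $D$, and $\mathcal S'\subset\mathcal S$ has positive volume, then
$$\sup_{\mathcal S}|Q|\le(4D\operatorname{vol}\mathcal S/\operatorname{vol}\mathcal S')^k\sup_{\mathcal S'}|Q| .$$
So at a uniform point of $\mathcal S$, $|Q|$ is at least a constant multiple of its supremum, with probability as close to one as we wish.

Replace $\zeta\mapsto\vartheta(\zeta)$ and $\zeta\mapsto\mathcal T^R_{\vartheta(\zeta)}f_k$ by their Taylor polynomials of degree $M$. This changes $\theta(\xi')$ and $A_{j+1,R}(\theta(\xi'))$ by $O(\lambda^M)$ and makes them polynomial in $\xi'$. Let $Q_i(\xi')$ be the sum of the squared $i\times i$ minors of the modified matrix, so that $Q_i\asymp(\mathsf s_1\cdots\mathsf s_i)^2$. It has bounded degree, and its coefficients are determined by the first $j$ answers.

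By a union bound, with probability at least $0.95$, $\xi$ stays a fixed distance from the unit sphere and $Q_i(\xi)\gtrsim\sup_{\mathcal S_j}Q_i$ for all $i,j,R$. The slices then have radius bounded below. By equivalence of norms on polynomials, the gradient of $Q_i$ along $\mathcal S_j$ is $O(Q_i(\xi))$. Hence $Q_i(\xi+z)\in[\frac12Q_i(\xi),2Q_i(\xi)]$ when $c_1$ is small. Taking the ratios $Q_i/Q_{i-1}$, with $Q_0=1$, gives (5). If $Q_i(\xi)=0$, the $i$th singular value of the modified matrix vanishes at both points. Applying the same inequality to the modified $\|\hat\theta-\theta(\xi')\|^2$ on $\mathcal S_n$ gives (6).

**Step II: Reduction to linear algebra.** Apply the mean value theorem, in integral form, to $\Psi_0-\lambda f_{\xi+z}$ between $\theta$ and $\theta(\xi+z)$. This gives
$$\theta(\xi+z)-\theta=\lambda\{J_0+O(\lambda)\}^{-1}f_z(\theta).\tag{7}$$
By (6) and (7), $\|\hat\theta-\theta\|+\lambda^M\gtrsim\lambda\sigma_1^n$ on the stability event. It remains to show that $\sigma_1^n\ge c\lambda^{P-1}$ on that event for small $\lambda$.

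Suppose not. Then there is a sequence of configurations satisfying (5), with $\lambda\to0$ and
$$\sigma_1^n=o(\lambda^{P-1}).\tag{8}$$
Pass to a subsequence on which every ratio $\mathsf s_i(A_{j,R}(\theta))/\lambda^k$, for $0\le k\le M$, converges in $[0,\infty]$. Each singular value is then either $o(\lambda^k)$ or $\gtrsim\lambda^k$.

For a power $\epsilon$ of $\lambda$, let $\nu_j(R,\epsilon)$ count the singular values of $A_{j,R}(\theta)$ that are $o(\epsilon)$. We use four facts.

- **(F1)** $\nu_0(R,1)=0$. Indeed $\theta\to0$, and all singular values of $A_{0,R}(0)$ equal one.
- **(F2)** The singular values interlace, since $\Pi_j-\Pi_{j+1}$ is a projection of rank at most one. In particular, $\sigma_i^j\ge\sigma_i^{j+1}\ge\sigma_{i+1}^j$ and $\nu_{j+1}(R,\epsilon)\le\nu_j(R,\epsilon)+1$.
- **(F3)** Suppose a $k$-dimensional space of linear functionals $F$ on $\mathcal P_R$ has $|F(\mathcal T_\theta^Rf_z)|=o(\epsilon)\|F\|\|z\|$ uniformly over $F$ and $z\in\mathcal K_j$. Then $\nu_j(R,\epsilon)\ge k$, by the min–max principle.
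- **(F4)** Let $\mathcal Y_i^j$ be $J_0^{-1}$ times the span of the top $i$ left singular vectors of $A_{j,1}(\theta)$. For a unit vector $y\in\mathcal Y_i^j$ and $h=o(\lambda\sigma_i^j)$, some $z\in\mathcal K_j$ with $z\to0$ has $\theta(\xi+z)=\theta+h(y+O(\lambda))$. To see this, solve $\lambda f_z(\theta)=hJ_0y$ and use (7).

**Step III: Fast progress requires a triangle of the Jacobian.**

**Lemma 3.** *Let $j^*\le n$, and let $\epsilon\le1$ be a power of $\lambda$. Suppose that for each $i\le d-w+1$ there are $j_i<j^*$ and a power $\tau_i\le\epsilon$ of $\lambda$ such that*
$$\sigma_i^{j_i}\gtrsim\tau_i,\qquad\sigma_i^{j_i+w}=o(\lambda\epsilon\tau_i).$$
*Then $\nu_{j^*}(2,\epsilon)\ge\Delta$. If also $\sigma_1^{j^*}=o(\lambda\epsilon\tau_i)$ for every $i$, then $\nu_{j^*}(2,\epsilon)\ge d+\Delta$.*

*Proof.* Let $h_i=\delta\lambda\tau_i$. Here $\delta\to0$ so slowly that $\lambda^M$, and each quantity assumed to be $o(\lambda\epsilon\tau_i)$, is $o(\epsilon h_i)$.

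Since $\dim\mathcal Y_i^{j_i}=i$, we can successively choose orthonormal vectors $y_i\in\mathcal Y_i^{j_i}$. By (F4) there are points $x_i=\theta+h_i\tilde y_i$, with $\tilde y_i=y_i+O(\lambda)$, at which (5) applies with $j=j_i$.

By (F2), $\sigma^{j_i+1}_{i+w-1}\le\sigma_i^{j_i+w}=o(\epsilon h_i)$. So (5) provides a subspace $\mathcal U_i\subset\mathbb R^d$ of dimension $d-w+2-i$ such that
$$|u^\top f_z(x_i)|=o(\epsilon h_i)\|u\|\|z\|\qquad\text{for }u\in\mathcal U_i,\ z\in\mathcal K_{j_i+1}.$$
Now $\mathcal K_{j^*}\subset\mathcal K_{j_i+1}$ and $h_i=o(\epsilon)$. Expanding about $\theta$, we obtain for $u_i\in\mathcal U_i$ and $z\in\mathcal K_{j^*}$ that
$$\Big|\sum_iu_i^\top\big\{f_z(\theta)/h_i+f_z'(\theta)\tilde y_i\big\}\Big|=o(\epsilon)\|(u_i)_i\|\,\|z\|.\tag{9}$$
The sum is a linear functional of $\mathcal T^2_\theta f_z$. Its coefficient on the Jacobian is $\sum_iu_i\tilde y_i^\top$.

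In the general case, this matrix has Frobenius norm $(1+o(1))\|(u_i)_i\|$. So (F3) gives $\nu_{j^*}(2,\epsilon)\ge\sum_i(d-w+2-i)=\Delta$.

In the gradient case, only the symmetric part of the matrix counts. Restrict $u_i$ to be orthogonal to $y_1,\dots,y_{i-1}$. Then $\sum_iu_iy_i^\top$ is triangular in an orthonormal basis extending the $y_i$, so its symmetric part has norm at least $\|(u_i)_i\|/\sqrt2$. The remaining dimension is at least $\sum_i(d-w+3-2i)_+=\Delta$.

Under the extra hypothesis, $\|f_z(\theta)\|=o(\epsilon h_i)\|z\|$ on $\mathcal K_{j^*}$. In (9) we may then delete the terms $f_z(\theta)/h_i$ and add $u_0^\top f_z(\theta)$ for arbitrary $u_0\in\mathbb R^d$. This adds $d$ dimensions. ∎

**Step IV: Case (a).** Here (8) reads $\sigma_1^n=o(\lambda^q)$, and $n\le d-1+qw$. For each $i\le d-w+1$, (F1) and (F2) give
$$\sigma_i^{d-i}\ge\sigma_d^0\gtrsim1,\qquad\sigma_i^{d-i+qw}\le\sigma_1^{d-1+qw}=o(\lambda^q).$$
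If $q=0$, this is already a contradiction. Otherwise there is $l<q$ such that $j_i=d-i+lw$ has $\sigma_i^{j_i}\gtrsim\lambda^l$ and $\sigma_i^{j_i+w}=o(\lambda^{l+1})$. Necessarily $j_i<n$.

Lemma 3 with $j^*=n$ and $\epsilon=1$ gives $\nu_n(2,1)\ge d+\Delta$. But (F1) and (F2) give $\nu_n(2,1)\le n<d+\Delta$, a contradiction.

**Step V: Little information survives to a finer scale.** If the measurements determine some Taylor coefficients at the root very accurately, they also do so at several other points where the root could have been. The next lemma counts these copies.

**Lemma 4.** *Let $1\le j\le n$, and let $h=o(\lambda\sigma_1^{j-1})$ be a power of $\lambda$. For positive integers $k$ and $R$ with $4kR\le R_0$,*
$$k\,\nu_j(R,h^{3kR})\le\nu_j(4kR,h^{kR}).$$

*Proof.* Take a unit vector $y\in\mathcal Y_1^{j-1}$. By (F4), choose points $x_l=\theta+lh(y+O(\lambda))$ for $l=1,\dots,k$. By (5), for each $l$ there is a subspace $\mathcal U_l\subset\mathcal P_R$ of dimension $\nu_j(R,h^{3kR})$ such that
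$$|\langle u,\mathcal T_{x_l}^Rf_z\rangle|=o(h^{3kR})\|u\|\|z\|\qquad\text{for }u\in\mathcal U_l,\ z\in\mathcal K_j.\tag{10}$$

Define $\mathcal E:\mathcal P_{4kR}\to(\mathcal P_R)^k$ by $\mathcal Eg=(\mathcal T^R_{x_l-\theta}\,g)_{l\le k}$. We construct a right inverse. The numbers $t_l=y^\top(x_l-\theta)/h$ equal $l+O(\lambda)$. Hermite interpolation therefore gives univariate polynomials $\chi_l$, of degree less than $k(R+1)$ and with bounded coefficients, such that $\chi_l-\mathbb I[l=l']$ has a zero of order $R+1$ at each $t_{l'}$. Given $u_1,\dots,u_k\in\mathcal P_R$, put
$$g(x-\theta)=\sum_l\chi_l\big(y^\top(x-\theta)/h\big)\,u_l(x-x_l).$$
In the gradient case, apply this formula to the potentials of the $u_l$ that vanish at zero, and then take the gradient. In both cases $g$ has degree less than $3kR$, $\mathcal Eg=(u_l)_l$, and $\|g\|=O(h^{-2kR})\|(u_l)_l\|$. Hence
$$\|\mathcal E^\top u\|\gtrsim h^{2kR}\|u\|\qquad\text{for all }u\in(\mathcal P_R)^k.\tag{11}$$

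By Taylor's theorem,
$$(\mathcal T^R_{x_l}f_z)_l=\mathcal E\,\mathcal T_\theta^{4kR}f_z+O(h^{4kR-R+1})\|z\|,$$
and $4kR-R+1>3kR$. Combining this with (10) and (11), for $u\in\bigoplus_l\mathcal U_l$ and $z\in\mathcal K_j$ we get
$$|\langle\mathcal E^\top u,\mathcal T_\theta^{4kR}f_z\rangle|=o(h^{kR})\|\mathcal E^\top u\|\|z\|.$$
Since $\mathcal E^\top$ is injective, (F3) proves the lemma. ∎

**Step VI: Case (b).** Pad with zero queries so that $n=Eb$. Put $K=\Delta-1$ and $S=\lceil\Delta/w\rceil$, so that $b=K-\lfloor K/L\rfloor$ and $\Gamma=15LS$. Let $h_t=\lambda^{\Gamma^t}$ and $R_t=2(4LS)^{E-t}$, enlarging $R_0$ if needed to have $D>n$. We show by induction on $t\le E$ that
$$\nu_{tb}(R,h_t^{3LR})\le\lfloor K/L\rfloor\ \text{ for }R\le R_t,\qquad\sigma_{d-w+1}^{tb}\gtrsim h_t^{3S}.\tag{12}$$
For $t=0$ this follows from (F1). Assume (12) for some $t<E$, and put $j^*=(t+1)b$. By (F2),
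$$\nu_{j^*}(R,h_t^{3LR})\le K<\Delta\qquad\text{for }R\le R_t.\tag{13}$$

Let $\epsilon=h_t^{6L}$ and $\tau=h_t^{6LS}$. We claim that $\sigma_1^{j^*}\gtrsim\tau(\lambda\epsilon)^S$. Suppose not. Since $Sw\ge b$, each $i\le d-w+1$ then has
$$\sigma_i^{tb}\gtrsim\tau,\qquad\sigma_i^{tb+Sw}=o\big(\tau(\lambda\epsilon)^S\big).$$
So for some $l<S$, the choices $j_i=tb+lw$ and $\tau_i=\tau(\lambda\epsilon)^l$ satisfy the two conditions displayed in Lemma 3. Moreover $j_i<j^*$, because $\sigma_1^{j^*}=o(\tau_i)$. Lemma 3 gives $\nu_{j^*}(2,\epsilon)\ge\Delta$, which contradicts (13). This proves the claim.

Since $S+1+12LS\,\Gamma^t<\Gamma^{t+1}$, the claim yields
$$h_{t+1}=o\big(\lambda\sigma_1^{(t+1)b}\big).\tag{14}$$
We may therefore apply Lemma 4 with $j=j^*$ and $h=h_{t+1}$. Because $h_{t+1}\le h_t^{12L}$, it gives, whenever $4kR\le R_t$,
$$k\,\nu_{j^*}(R,h_{t+1}^{3kR})\le\nu_{j^*}(4kR,h_t^{12LkR})\le K .$$
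Taking $k=L$ gives the first part of (12) for $t+1$. Taking $k=S$ and $R=1$ gives $\nu_{j^*}(1,h_{t+1}^{3S})\le K/S<w$, which is the second part.

Finally, (14) with $t=E-1$ says that $\lambda^P=o(\lambda\sigma_1^n)$. This contradicts (8). ∎

### A.4 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Assumption 2 becomes weaker as $p$ increases, so $n^*$ is nondecreasing. Theorem 1 gives $n^*(5/2)\le2d-k_d$ and
$$n^*(p)\le r\,d(d+1)/2+(r+1)md\qquad\text{whenever }(m+1)^{r+1}\ge p.\tag{15}$$
Theorem 2 gives
$$n^*(p)\ge d+\min\{\Delta,(\lceil p\rceil-2)w\},\tag{16}$$
$$n^*(p)\ge b\,\big(\lceil\log p/\log\Gamma\rceil-1\big).\tag{17}$$

**Part i.** For $p\le2$, use (15) with $m=1$ and $r=0$, together with (16). For $p>2$, take $w=d-k_d$. By maximality, $(k_d+1)(k_d+4)/2\ge d+1$. Subtracting $k_d+1$ gives $\Delta=\binom{k_d+2}2\ge w$. So (16) gives $n^*(p)\ge2d-k_d$.

**Part ii.** If $p\le d$, use (15) with $r=0$ and $m=\lceil p\rceil-1$. If $p\ge d$, use $m=d-1$ and $r+1=\lceil\log p/\log d\rceil$.

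For the lower bounds take $w=\lfloor d/2\rfloor$ and $L=2$. Then $\Delta\ge2$, $b\asymp\Delta\asymp d^2$ and $\log\Gamma\asymp\log d$. By (16), $n^*(p)\gtrsim d\min\{p,d\}$. For $p\ge d$ this gives $n^*(p)\gtrsim b$, while (17) gives $n^*(p)+b\ge b\log p/\log\Gamma$.

**Part iii.** The upper bound is (15) with $r=0$. For the lower bound, fix $\epsilon\in(0,1)$ and take $w=\lceil(1-\epsilon)d\rceil$. Then $\Delta\ge pd$ for large $d$, so (16) gives $n^*(p)\ge(1-\epsilon)d(\lceil p\rceil-1)$.

**Part iv.** In (15), take $m+1=\lceil d/\log d\rceil$ and $r=\lceil\log p/\log(m+1)\rceil-1$. The upper bound is then $(1+o(1))\,r\,d^2/2$. In (17), take $w=\lceil d/\log d\rceil$ and $L=\lceil\log d\rceil$. Then $b\sim d^2/2$ in the general case and $b\sim d^2/4$ in the gradient case. Both $\log(m+1)$ and $\log\Gamma$ are $(1+o(1))\log d$, and the claims follow. ∎

*Proof of Proposition 1.* Let $(V,W)$ have a positive density on the product of the unit balls, with $\mathbb E[WV^\top]$ invertible. When $W=V$, let $V$ be uniform on the unit ball. Let $Y_0$ be independent of $(V,W)$, with distribution function $\gamma+at$ on $[-1,1]$, where $0<a<\min\{\gamma,1-\gamma\}$. Then $\Psi_0(\theta)=a\,\mathbb E[WV^\top]\theta$, and condition i holds.

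The variable $Y_0$ has mass on both sides of $[-1,1]$. So for each $k\ge0$ there is a bounded $\varphi_k$ with $\mathbb E\varphi_k(Y_0)=0$ and $\mathbb E[\varphi_k(Y_0)\mathbb I[Y_0\le t]]=t^k$ on $[-1,1]$. For $\phi=\varphi(V,W)\varphi_k(Y_0)$ with $\varphi$ bounded,
$$P_0[U(Y;\theta)\phi]=\mathbb E[\varphi(V,W)\,W(V^\top\theta)^k].$$
The monomials $W_iV^\alpha$ with $|\alpha|=k$ are linearly independent. A suitable $\varphi$ in their span therefore produces any homogeneous polynomial map of degree $k$.

When $W=V$, the right side is the gradient of $\mathbb E[\varphi(V)(V^\top\theta)^{k+1}]/(k+1)$. By the same argument, this potential can be any homogeneous polynomial of degree $k+1$. Summing over $k<R$ proves condition ii in both cases. ∎
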